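\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\F{\mathbb{F}}
\def\RM{\mathrm{RM}}
\def\dmin{d_{\mathrm{min}}}

\title{A Short Proof of the Rathore--Kashyap Theorem on RPA Decoding with Few Subspace Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Group the positions of the Reed-Muller code $\RM(m,r)$ by their last $m-r-\ell$ coordinates, where $1\le\ell\le m-r$. Rathore and Kashyap proved that Recursive Projection-Aggregation (RPA) decoding with $2\beta+1$ suitable subspaces per level corrects any pattern of $t<\dmin/2$ errors with at most $\beta$ errors in each group. Here $\beta<2^{\ell}$ if the recursion ends at repetition codes, and $\beta<2^{\ell+1}$ if it ends at first-order codes. We give one short proof for both cases. By the pigeonhole principle, every majority contains a vote whose partner coset is free of errors. Following such votes ties each output bit to a single base-case decoding, so the error patterns of the intermediate projections need not be analyzed.
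\end{abstract}

\section{Introduction}
Reed-Muller (RM) codes go back to Muller \cite{muller} and to Reed \cite{reed}, whose majority-logic decoder corrects every pattern of $t<\dmin/2$ errors. Many other decoders are now available; see the survey \cite{survey}. The Recursive Projection-Aggregation (RPA) decoder of Ye and Abbe \cite{yeabbe} sums the received word over the cosets of one-dimensional subspaces, decodes the resulting shorter words recursively, and lets them vote on each bit.

The cost of RPA decoding is governed by the number of subspaces used. Zhang, Chen and Huang \cite{zhang} showed that $2t+1$ subspaces per level are enough for $t<\dmin/2$ errors. Rathore and Kashyap \cite{rk} lowered this number to $2\beta+1$ when, in addition, at most $\beta$ error positions share any suffix of a fixed length, subject to a bound on $\beta$ that depends on this length. Their proof, which is the only one we know of, labels cosets by explicit syndromes and shows in a lemma that these labels preserve suffixes. A forward induction then carries both error bounds to every projected word. Finally, a backward induction, with separate cases for correct and erroneous positions, shows that every projected word is decoded correctly.

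In this paper, we prove the same theorem, for both base cases and every choice of subspaces allowed in \cite{rk}, by following one path through the recursion. Of the $2\beta+1$ votes on a position, at least $\beta+1$ agree with the outcome, be it right or wrong, and at most $\beta$ use a partner coset that contains a channel error. Hence some error-free partner agrees with the outcome, and we follow it. This replaces the lemma, the forward induction and the case analysis. Nor do we have to show that any intermediate word is decoded correctly: the bound on $t$ is used once, at the end of the path.

The theorem and the choice of subspaces are those of \cite{rk}. The observation that one error can spoil only one of several disjoint sets is the basis of classical majority-logic decoding \cite{reed,massey}; see \cite[Prop.~1]{bertram} for a formulation close to our setting. Our form of the votes appears in \cite[Sec.~III-A]{yeabbe}, and the recursion is viewed as a tree in, for example, \cite{rl}. Our contribution is the single-path argument. We also note that, for the first-order base case, the bound on $t$ may be replaced by the same bound on the number of errors in each affine hyperplane.

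\section{Notation and Preliminaries}

\subsection{Notations}
Addition over $\F_2$ is written $\oplus$. A word of length $n=2^m$ is a function $v:\F_2^m\to\F_2$, with positions listed in lexicographic order. For $S\subseteq\F_2^m$, put
$$v(S)=\bigoplus_{z\in S}v(z).$$
Throughout, $c$ is the transmitted codeword, $y$ is the received word, $E=\{z: y(z)\ne c(z)\}$, and $t=|E|$.

\subsection{Reed-Muller Codes}
The code $\RM(m,r)$ consists of the words given by polynomials of degree at most $r$ in $m$ variables. Its minimum distance is $\dmin=2^{m-r}$ \cite{survey}.

\subsection{Projection and Quotient Code}
For a subspace $W$ of $\F_2^m$, the projection of $v$ is the word $v_{/W}=(v(T):T\in\F_2^m/W)$, whose positions are the cosets of $W$. As in \cite{rk}, we use the standard fact on which the decoder is built \cite[Lemma~1]{yeabbe}: if $c\in\RM(m,r)$ and $\dim W=i\le r$, then $c_{/W}\in\RM(m-i,r-i)$, in any linear coordinates on $\F_2^m/W$. This quotient code again has minimum distance $\dmin$.

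\subsection{Recursive Projection-Aggregation (RPA) Decoder}
We use the decoder of \cite{rk}, which has hard decisions, one iteration, and an odd number $h$ of one-dimensional subspaces in each call. The recursion stops at order $k\in\{0,1\}$, where $k\le r$.

The calls form a tree. A projection of a projection is again a projection of $y$, so a node at level $i$ has input $y_{/W}$ for an $i$-dimensional subspace $W$. The root has $W=\{0\}$, and its output is the output of the decoder. The leaves are at level $r-k$. Each leaf outputs a nearest codeword of its quotient code, found by majority if $k=0$ and by the Fast Hadamard Transform if $k=1$. Every other node does the following.

\begin{enumerate}
\item \textbf{Projection:} It selects $h$ distinct one-dimensional subspaces $\{W,\,b_j\oplus W\}$ of $\F_2^m/W$. The $j$-th of these merges each coset $T$ of $W$ with its \emph{partner} $P_j=b_j\oplus T$, giving the projected bit $y(T\cup P_j)$. The partners $P_1,\ldots,P_h$ are distinct cosets of $W$, hence disjoint.

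\item \textbf{Decoding:} The $j$-th child, whose subspace is spanned by $W$ and $b_j$, decodes the $j$-th projection and returns a word $u_j$.

\item \textbf{Aggregation:} The output at $T$ is the majority of the $h$ votes
\begin{multline}\label{eq:vote}
u_j(T\cup P_j)\oplus y(T\cup P_j)\oplus y(T)\\
=u_j(T\cup P_j)\oplus y(P_j).
\end{multline}
\end{enumerate}

\section{Subspace Selection}
Fix $\ell\in\{1,\ldots,m-r\}$, and let $U$ be the space of vectors whose last $m-r-\ell$ coordinates vanish. A coset of $U$ consists of all positions with a given suffix $\gamma\in\F_2^{m-r-\ell}$. The number of errors in this coset is called $\pi(\gamma)$ in \cite{rk}.

A selection of subspaces is \emph{valid} if every $b_j$, at every node, lies in $U$. Then $W\subseteq U$ at every node, so a coset of $W$ and all its partners lie in one coset of $U$. A node at level $i<r-k$ has $2^{r+\ell-i}-1\ge 2^{\ell+k+1}-1$ subspaces to choose from. Thus valid selections with $h=2\beta+1$ exist whenever $\beta\le 2^{\ell+k}-1$. These are the selections used in \cite{rk}, described without labels for the cosets.

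The cases $k=0$ and $k=1$ of the following statement are Theorems~1 and~2 of \cite{rk}.

\begin{theorem}[Rathore and Kashyap]\label{thm:main}
Let $k\in\{0,1\}$ with $k\le r$, let $1\le\ell\le m-r$, and let $0\le\beta\le 2^{\ell+k}-1$ be an integer. Suppose that $c\in\RM(m,r)$ is received with $t<\dmin/2$ errors, of which at most $\beta$ lie in any one coset of $U$. Then the RPA decoder with base order $k$, using any valid selection of $2\beta+1$ subspaces in each call, outputs $c$.
\end{theorem}

\begin{proof}
Fix a position $z$. We walk from the root to a leaf, carrying a coset $T_i\ni z$ at level $i$ and starting with $T_0=\{z\}$. Let $\hat y_i$ be the output of the node visited at level $i$.

If this node is not a leaf, the $2\beta+1$ partners of $T_i$ are disjoint subsets of $z\oplus U$, so at most $\beta$ of them meet $E$. At least $\beta+1$ of their votes equal the majority $\hat y_i(T_i)$. Hence some partner $P$ contains no error and has vote $\hat y_i(T_i)$. Move to the corresponding child and put $T_{i+1}=T_i\cup P$. Since $y(P)=c(P)=c(T_i)\oplus c(T_{i+1})$, formula \eqref{eq:vote} gives
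\begin{equation}\label{eq:step}
\hat y_i(T_i)\oplus c(T_i)=\hat y_{i+1}(T_{i+1})\oplus c(T_{i+1}).
\end{equation}

At the leaf, each error lies in just one coset, so the input $y_{/W}$ is within distance $t<\dmin/2$ of $c_{/W}$, and the output is $c_{/W}$. The quantity conserved in \eqref{eq:step} is therefore zero. At the root, this says that $\hat y_0(z)=c(z)$.
\end{proof}

The decoder is unchanged, so its complexity remains $O((2\beta+1)^r n)$ for $k=0$ and $O((2\beta+1)^{r-1}n\log n)$ for $k=1$. Any $2^{m-r-\ell}$ consecutive positions lie in distinct cosets of $U$, so we also recover Corollaries~1 and~2 of \cite{rk}.

\begin{corollary}
The decoder of Theorem~\ref{thm:main} corrects any $\beta\le2^{\ell+k}-1$ bursts of length at most $2^{m-r-\ell}$ each, as long as they contain fewer than $\dmin/2$ errors in total.
\end{corollary}

To illustrate the walk, take $\RM(5,2)$ with $k=0$, $\ell=\beta=1$ and the burst $E=\{00110,00111,01000\}$. Let the root use the vectors $00100$, $01000$ and $10000$. The partners of $z=00010$ are $00110$, $01010$ and $10010$, and only the first is in $E$. One of the other two must vote with the majority, say $01010$. Then $T_1=\{00010,01010\}$ has partners
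$$\{00110,01110\},\ \{10010,11010\},\ \{10110,11110\}.$$
Again only the first meets $E$, and one of the other two leads to a leaf. That leaf sees a repetition code of length $8$ with at most $3$ errors. It decodes correctly, and so the output at $z$ is correct.

The walk itself makes no use of the bound on $t$. Any other condition under which the leaves decode correctly will therefore serve as well. The following variant is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:hyp}
For $k=1$, Theorem~\ref{thm:main} remains true if the hypothesis $t<\dmin/2$ is replaced by the condition that every affine hyperplane of $\F_2^m$ contains fewer than $\dmin/2$ errors, all other hypotheses being kept.
\end{theorem}

\begin{proof}
Let $a$ be a nonzero codeword of the code $\RM(m-r+1,1)$ at a leaf. Its support consists either of $\dmin$ cosets whose union is an affine hyperplane of $\F_2^m$, or of $2\dmin$ cosets whose union is covered by two such hyperplanes. Either way, $y_{/W}$ and $c_{/W}$ differ on less than half of the support of $a$, so $y_{/W}$ is strictly closer to $c_{/W}$ than to $c_{/W}\oplus a$. Every leaf thus outputs $c_{/W}$, and \eqref{eq:step} finishes the proof as before.
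\end{proof}

For instance, take $\RM(6,2)$, where $\dmin/2=8$, with $\ell=1$ and
$$E=\{(x_1x_2,\,x_1x_3,\,x_2x_3,\,x_1,x_2,x_3):x\in\F_2^3\}.$$
Each coset of $U$ contains one error. A nonconstant affine function on $\F_2^6$ restricts on $E$ to a nonzero word of $\RM(3,2)$, which has weight at least $2$. Hence an affine hyperplane contains at most $6$ points of $E$. By Theorem~\ref{thm:hyp}, three valid subspaces correct these $8$ errors, and five valid subspaces correct them together with any ninth error.

\section{Conclusion}
When each coset of $U$ contains at most $\beta$ errors, every output bit of the RPA decoder with $2\beta+1$ valid subspaces is right exactly when a certain bit at a certain leaf is right. The theorem of Rathore and Kashyap follows because the leaves decode correctly for $t<\dmin/2$. They also ask whether some structured patterns with $t\ge\dmin/2$ can be corrected with few subspaces. Theorem~\ref{thm:hyp} supplies such patterns for the first-order base case, although its hypothesis forces $t<\dmin$. We have not attempted to describe all correctable patterns.

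\end{document}
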